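# Value Iteration with Sparse Options: Limits on Speedup and Simulation Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Options can accelerate value iteration from a pessimistic start even when few states offer them. We determine how far this effect goes for tabular value iteration with exact backups. First, let options last at most $d$ steps and be available in a fraction $\rho$ of the states. We give an explicit speedup $\sigma(\rho,d)$ that grows like $e^{\rho d}$ until $\rho d$ approaches $\ln d$. If every transition enters those states with probability at most $\rho$, then no option set exceeds $\sigma(\rho,d)$, and the earlier analysis gives at most $1+\rho(d-1)$. Conversely, if an optimal policy rarely revisits a state and the discount factor is near one, a single option comes arbitrarily close to $\sigma(\rho,d)$ in max-norm, with constants independent of the number of states.

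Next, we charge every option for the primitive steps needed to simulate it. For effective horizon $H$, a fixed number of actions, and rare revisits, options reduce the total cost per state of removing the average error from order $H$ to $(1+o(1))\ln^2H$. With uniform transitions, the leading constant is optimal. Both upper bounds extend to all finite MDPs, at the price of a constant factor times a mean visit count. All constructions take the policy that the options follow as given.

## 1. Introduction

We study how quickly Value Iteration (VI) solves a Markov Decision Process (MDP) when its primitive actions are supplemented by options (Sutton, Precup, & Singh, 1999). An iteration with primitive actions multiplies the error by the discount factor $\gamma$. A backup through an option of duration $d$ can multiply it by $\gamma^d$. We say that an option set has *speedup* $s$ if the error after $K$ iterations decays like $\gamma^{sK}$.

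Mann, Mannor, and Precup (2015) analyzed this effect for Options Fitted Value Iteration (OFVI), extending work of Mann and Mannor (2014). They concluded that, from a pessimistic start, near-optimal options help even if they are scattered sparsely through the state-space. Their result is an upper bound on the error. It does not say how much sparse options can achieve at best, or how they should terminate.

### 1.1 Motivation

The existing bound treats each use of an option as a separate event. The agent walks to a state that offers an option, executes it, and then has to look for another. But an option can choose to stop where a further option is available. With well-chosen termination, long chains of options form. We want to know how much this gains.

There is also the matter of cost. If an option is simulated one primitive step at a time, then giving every state an option of duration $d$ divides the number of iterations by $d$ and makes each iteration about $d$ times as expensive. No simulation is saved. Sparse options might do better, because many states can benefit from one long rollout. We want to know the smallest possible total.

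### 1.2 Contributions

- We define a closed-form speedup $\sigma(\rho,d)$ for options of duration at most $d$. No option set exceeds it if transitions enter the initiation states with probability at most $\rho$ (Theorem 1). Nearly the same exponential limit holds in an MDP with two outcomes per action (Proposition 1).

- We attain every speedup below $\sigma(\rho,d)$ with one option, initiable in a fraction $\rho$ of the states, provided that revisits are rare and $\gamma$ is near one (Theorem 2). The guarantee holds at all states at once and has no dependence on their number.

- We locate a sharp threshold for total simulation cost. With uniform transitions, spending a constant fraction less than $\ln^2H$ steps per state leaves almost all of the error (Theorem 3). With rare revisits and a fixed number of actions, spending a constant fraction more removes almost all of the average error (Theorem 4).

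- We remove the assumption on revisits from both upper bounds, losing a constant factor times a mean visit count (Theorem 5).

Section 2 gives the setting. Section 3 treats speedup, Section 4 treats simulation cost, and Section 5 treats arbitrary finite MDPs. Section 6 discusses earlier work and limitations. The longer proofs are in the appendices.

## 2. Background

Let $\langle X,A,P,R,\gamma\rangle$ be an MDP with $n$ states, finitely many actions, rewards bounded in absolute value by $R_{\rm MAX}$, and $\gamma\in(0,1)$. The effective horizon is $H=1/(1-\gamma)$. A set $Z\subseteq X$, possibly empty, consists of *terminal* states, which are absorbing and give no reward. We write $V^*$ for the optimal value function and $V^\pi$ for the value of a deterministic stationary policy $\pi$.

An option has an initiation set and runs for a random number $\tau\ge1$ of steps, with finite mean. Its actions and termination may depend on everything observed since initiation. These are the semi-Markov options of Sutton et al. (1999). An option *follows* $\pi$ if it always takes the action that $\pi$ prescribes.

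The option set $\mathcal O$ is finite and contains $A$. We write $\mathcal O_x$ for the options available at $x$, and $\omega$ for the set of states where a non-primitive option is available. VI computes $V_K=\mathbb T^KV_0$, where

$$(\mathbb TV)(x)=\max_{o\in\mathcal O_x}\mathbb E_{x,o}\Big[\sum_{t<\tau}\gamma^tR_t+\gamma^\tau V(X_\tau)\Big].$$

This is OFVI without fitting or sampling error. For $c>0$, our lower and upper bounds use the respective initial conditions

$$V_0\le V^*-c, \tag{L}$$

$$V_0\ge V^\pi-c\quad\text{and}\quad V_0=0\text{ on }Z. \tag{U}$$

A *schedule* is a rule that selects an available option whenever the previous one ends. Let $S_K$ be the total duration of the first $K$ options selected.

**Lemma 1.** *Under (L), we have $V^*(x)-V_K(x)\ge c\inf\mathbb E_x[\gamma^{S_K}]$, with the infimum over schedules. Under (U), every schedule whose options follow $\pi$ satisfies*

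$$V^\pi(x)-V_K(x)\le c\,\mathbb E_x\big[\gamma^{S_K}\mathbf 1\{X_{S_K}\notin Z\}\big].$$

*Proof.* By backward induction, $V_K(x)$ is the maximum over schedules of $\mathbb E_x[\sum_{t<S_K}\gamma^tR_t+\gamma^{S_K}V_0(X_{S_K})]$. With $V^*$ in place of $V_0$, this expectation is at most $V^*(x)$. With $V^\pi$ in place of $V_0$, it equals $V^\pi(x)$ if the options follow $\pi$. Subtracting gives both claims. □

If $V_0\le V^*$, then $V_K\le V^*$. So for a pessimistic start, a bound on $V^\pi-V_K$ bounds $|V^*-V_K|$ up to the suboptimality $V^*-V^\pi$. If also $V_0\le\mathbb TV_0$, then $V_K\le\mathbb TV_K$ and the greedy option policy has value at least $V_K$. The same bound then applies to its loss.

We use two assumptions, the first for lower bounds and the second for upper bounds.

**Assumption 1.** $[A1(C)]$ **[Diffuse Transitions]** *$P(y|x,a)\le C/n$ for all $x,a,y$.*

This is the one-step concentrability condition of Munos and Szepesvári (2008), with a uniform reference distribution.

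**Assumption 2.** $[A2(\pi,T,\zeta)]$ **[Rare Revisits]** *Under $\pi$, from every start, the probability that a non-terminal state occurs twice among $X_0,\dots,X_T$ is at most $\zeta$.*

Assumption 2 holds with $\zeta=0$ in acyclic MDPs, and for goal-reaching policies in deterministic MDPs. By a union bound, $A1(C)$ implies $A2(\pi,T,CT^2/n)$.

We call an MDP *uniform* if all its transition probabilities equal $1/n$. Large uniform MDPs satisfy both assumptions, and our bounds meet on them.

## 3. Sparse Options of Bounded Duration

**Definition 1.** *For $\rho\in(0,1)$ and an integer $d\ge1$, the* **critical speedup** *is*

$$\sigma(\rho,d)=\max_{v\in\{0,\dots,d-1\}}\ \frac{1+\rho v}{\rho+(1-\rho)^{d-v}}\ . \tag{1}$$

Each $v$ describes a termination rule. The option runs for $v$ steps, then stops on its next arrival in $\omega$, or at time $d$ if there is none. A larger $v$ lengthens the option but raises the probability $(1-\rho)^{d-v}$ of ending outside $\omega$. The choice $v=d-1$ is an option of fixed duration and gives $1+\rho(d-1)$.

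### 3.1 A Limit for Every Option Set

**Theorem 1.** *Suppose that every option lasts at most $d$ steps and that $P(\omega|x,a)\le\rho$ for all $x,a$. Let $\sigma=\sigma(\rho,d)$ and $\ell=(\sigma-1)/\rho$. Under (L), for every $\gamma$, $K$ and $x$,*

$$V^*(x)-V_K(x)\ \ge\ c\,\gamma^{\sigma K+\ell\,\mathbf 1\{x\in\omega\}} . \tag{2}$$

The theorem allows any number of options, with any policies. Under $A1(C)$, its condition on transitions holds for every placement with $|\omega|\le\rho n/C$.

The limit also affects policies. Add to a uniform MDP a new state with two actions. One enters the uniform MDP. The other moves to a new terminal state, initialized at zero, and is suboptimal by $\Delta$. By (2), every option that enters is undervalued by at least $c\gamma^{\sigma K+\ell+d}$. For any smaller $\Delta$, the greedy policy for $V_K$ takes the wrong action and loses $\Delta$.

Some randomness is needed for such a limit. On a deterministic cycle whose length is a multiple of $d$, options at every $d$-th state give speedup $d$. However, one random bit per step already restores an exponential limit.

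**Proposition 1.** *Let $X=\{0,1\}^b$, and let every action delete the first bit and append a fair random bit. Suppose that options last at most $d$ steps, $|\omega|\le\rho n$, and $b\rho\le1/4$. Put $r=\rho(1+4b\rho)$. Under (L),*

$$\liminf_{K\to\infty}\|V^*-V_K\|_\infty^{1/K}\ \ge\ \gamma^{(1-r)^{-d}} .$$

The speedup in this MDP is therefore at most $\exp((1+O(b\rho))\rho d)$.

### 3.2 One Option Approaches the Limit

**Theorem 2.** *Let $0<s<\sigma(\rho,d)$. There are $\gamma_0<1$, $\zeta>0$ and an integer $D$, depending only on $(\rho,d,s)$, with the following property. Suppose that $\gamma\ge\gamma_0$ and $A2(\pi,D,\zeta)$ holds. Then there is an option $o$ that follows $\pi$, lasts at most $d$ steps, and can be initiated in at most $\rho n$ states, such that with $\mathcal O=A\cup\{o\}$ and under (U),*

$$V^\pi(x)-V_K(x)\ \le\ c\,\gamma^{sK-D}\qquad\text{for all }x\text{ and }K. \tag{3}$$

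Theorems 1 and 2 identify $\sigma(\rho,d)$ as the supremum of the speedups that can be guaranteed when revisits are rare and the horizon is long.

A random initiation set gives this rate on average. The difficulty lies in the max-norm. In a large MDP, some states will be badly served by any given random set, and a union bound would make $D$ depend on $n$. Appendix B shows that all of these states can be repaired by adding a small fraction of the state-space to the set.

### 3.3 Comparison with the Earlier Bound

**Corollary 1.** *Fix $a>0$ and let $d\to\infty$.*

1. *If $a<1$ and $\rho d\le a\ln d$, then $\sigma(\rho,d)=(1+o(1))e^{\rho d}$.*
2. *If $a>1$ and $\rho d=a\ln d$, then $\sigma(\rho,d)=(1-1/a+o(1))\,d$.*

For example, options in a fraction $2\ln d/d$ of the states deliver about half the speedup of options everywhere.

Corollary 2 of Mann et al. (2015) states the speedup $1+(1-\psi)(d-1)/(j+1)$. Here $1-\psi$ is a lower bound on the probability of being in a state with a long option after at most $j$ bridging decisions. Under the hypothesis of Theorem 1, a primitive step followed by $j$ decisions reaches $\omega$ with probability at most $(j+1)\rho$. Their speedup is then at most $1+\rho(d-1)$, however the options terminate. Table 1 compares this with (1).

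**Table 1:** The two formulas evaluated at $d=100$.

| $\rho$ | 0.01 | 0.02 | 0.05 | 0.10 | 0.20 |
|---|---|---|---|---|---|
| $1+\rho(d-1)$ | 2.0 | 3.0 | 6.0 | 10.9 | 20.8 |
| $\sigma(\rho,d)$ | 2.7 | 6.6 | 32.3 | 61.0 | 80.4 |

The earlier exponent, like ours, should be read as a statement about $\gamma$ near one. In a uniform MDP with a uniform start, using an option of fixed duration $d$ on a set of density $\rho$ gives $\mathbb E\gamma^{S_K}=((1-\rho)\gamma+\rho\gamma^d)^K$. Equation (50) of Mann et al. bounds this quantity by $\gamma^{(1+\rho(d-1))K}$. By strict convexity that inequality fails for $d>1$, although the two rates agree to first order as $\gamma\to1$.

## 4. The Total Cost of Simulation

We now drop the limits on duration and density, and charge options for their length.

**Definition 2.** *The* **sweep cost** *of $\mathcal O$ is $B=\frac1n\sum_x\sum_{o\in\mathcal O_x}\mathbb E_{x,o}[\tau]$. The* **total cost** *of $K$ iterations is $BK$.*

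If each iteration draws $m$ rollouts for every state-option pair, the expected number of primitive simulator calls is $nmBK$. Under (L), reducing the error to $c/2$ has total cost of order at least $H$ with primitive actions. The same is true if we add an option of one fixed duration at every state.

### 4.1 Lower Bound

**Theorem 3.** *Assume $A1(C)$ and (L), and let $\delta\in(0,1)$. For every option set, if $BK\le(1-\delta)^3(\ln H)^2/C$, then*

$$\frac1n\sum_x\big(V^*(x)-V_K(x)\big)\ \ge\ c\,\Big(1-H^{-\delta^2(1-\delta)/8}-H^{-\delta}\ln^2H\Big).$$

The right side tends to $c$ as $H\to\infty$. Below the threshold, VI makes essentially no progress. The reason is that states with long options must be rare, and only long options are likely to reach rare states. A schedule has to climb through the duration scales, and the sweep cost limits how fast it can climb.

### 4.2 Priority Options

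The matching construction ranks the states in random order. The option at $x$ follows $\pi$ until it meets a state ranked above $x$. It also stops on reaching a terminal state, on repeating a state, or after $T$ steps. We call it a *priority option*.

**Theorem 4.** *Assume $A2(\pi,T,\zeta)$ with $T\ge2$, and assume (U).*

1. *Let $\nu$ be a distribution on $X$, let $u>1$, and put $\kappa=u\ln u-u+1>0$. There is an option set with $B\le|A|+2+\ln T$ such that, for all $K\ge u\ln T$,*
$$\sum_x\nu(x)\big(V^\pi(x)-V_K(x)\big)_+\le c\,\big(\gamma^T+\zeta+(2+\ln T)T^{-\kappa}\big).$$

2. *Let $\varepsilon\in(0,1)$. There is an option set with $B\le|A|+2+\ln T$ such that, for all $K\ge e\ln T+\ln(1/\varepsilon)$,*
$$\max_x\big(V^\pi(x)-V_K(x)\big)\le c\,(\gamma^T+\zeta+\varepsilon).$$

*The first set adds at most one option per state, and the second at most two.*

Take $\pi$ optimal, $V_0=V^*-c$ off $Z$, and $T=\lceil H\ln H\rceil$. Let $H\to\infty$ with $|A|$ fixed and $\zeta\to0$. For any fixed $u>1$, total cost $(u+o(1))\ln^2H$ makes the average error $o(c)$. In uniform MDPs with $n/T^2\to\infty$, Theorem 3 shows that the best average error thus drops from $(1-o(1))c$ to $o(c)$ as the total cost passes $\ln^2H$. For the max-norm, the leading constant lies between $1$ and $e$.

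Long options do not hide a horizon factor in the number of rollouts. Let $V_{\rm MAX}=R_{\rm MAX}H$ and $\|V_0\|_\infty\le V_{\rm MAX}$. Every sampled backup then lies in $[-V_{\rm MAX},V_{\rm MAX}]$, whatever its duration. Suppose there are $L$ state-option pairs, each with $m$ fresh rollouts per iteration. By Hoeffding's inequality and the nonexpansiveness of $\mathbb T$, the sampled iterate is within $KV_{\rm MAX}\sqrt{2\ln(2LK/\delta)/m}$ of $V_K$ with probability at least $1-\delta$. For priority options, $K$ is logarithmic in $H$.

## 5. MDPs with Frequent Revisits

Revisits cannot simply be ignored. If every state loops to itself, an option helps only the state where it starts. We measure revisits as follows.

**Definition 3.** *Let $P_\pi$ be the transition matrix of $\pi$. The* **mean visit count** *over $t$ steps is $g_t=\frac1n\sum_x\sum_{i=0}^{t-1}P_\pi^i(x,x)$.*

We have $1\le g_t\le t$. Because $g_t$ is an average, a few sticky states have little effect on it.

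**Theorem 5.** *Let $\pi$ be any deterministic stationary policy in any finite MDP, and assume (U).*

1. *Let $1\le s\le d/4$ and $\gamma^{sd}\ge3/4$. One added option of duration at most $d$, initiable in a fraction at most $512\,g_d\lceil\log_2(8s)\rceil/d$ of the states, gives $V^\pi-V_K\le2c\gamma^{sK}$ for all $K$.*

2. *Let $k=\lceil\log_2H\rceil$. There is an option set with $B\le|A|+640\,(k+1)\,g_{2^k}$ that gives $V^\pi-V_K\le c\,e^{-(K-k)}$ for all $K\ge k$.*

When the mean visit count is bounded, density $O(\log s/d)$ therefore suffices for speedup $s\ge2$. With $|A|$ fixed, total cost $O(\log^2H)$ suffices for any fixed reduction of the max-norm error. Theorems 1 and 3 show that neither order can be improved. We do not claim that the dependence on $g_t$ is optimal.

## 6. Discussion

We have shown that the benefit of sparse options depends heavily on where they terminate. In uniform MDPs with a long horizon, options of fixed duration give a speedup linear in $\rho d$, while options that stop on their own initiation set give an exponential one. Applying the same idea at all scales reduces the total simulation cost to $\ln^2H$.

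The closest work is that of Mann et al. (2015), who introduced the sparse setting and explained the role of pessimism. Jinnai, Abel, Hershkowitz, Littman, and Konidaris (2019) show that finding the fewest point options for a target number of iterations is NP-hard, and they give approximation algorithms. Their results concern computing the optimum for an instance, whereas ours bound how large that kind of optimum can be. Wan and Sutton (2022) learn options with the aim of reducing planning operations. Khetarpal, Ahmed, Comanici, and Precup (2021) bound the planning loss from restricting where options are modeled. Rosenberg, Hallak, Mannor, Chechik, and Dalal (2023) vary the lookahead depth across states in policy iteration. We know of no earlier matching bounds for the two problems studied here in stochastic MDPs.

Several of our tools have older sources. Random sampling to shortcut long paths goes back to Ullman and Yannakakis (1991). The stopping problem behind (1) is a variant of the parking problem (MacQueen & Miller, 1960). Priority options resemble skip lists (Pugh, 1990), and their analysis uses the independence of records (Rényi, 1962). For points on a line, Dinitz, Elkin, and Solomon (2010) determined the trade-off between total edge length and hop count up to constants. That is a deterministic precedent for the order $\log^2H$. Lemma 2 adapts the deletion method of Rödl and Ruciński (see Janson & Ruciński, 2004). Avena and Gaudillière (2018) construct random sets whose hitting time, averaged over the set, is the same from every start. Lemma 3 gives one fixed set that is hit quickly from all starts.

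Our results have three limitations. The lower bounds apply to VI with options, not to every planning algorithm. The constructions need a good policy for the options to follow, as the earlier analysis needs near-optimal options, so they do not solve option discovery. Finally, the value function is tabular, and irregular initiation sets may make the iterates hard to fit with a smooth function class. Determining the best speedup under such a restriction remains open, as does the max-norm constant in Section 4.

## Appendix A. Proofs of Theorem 1, Corollary 1, and Proposition 1

Throughout this appendix, $q=1-\rho$.

### A.1 Proof of Theorem 1

Since $\sigma\ge1$, we have $\ell\ge0$. We show that every option available at $x$ satisfies

$$\mathbb E\big[\tau+\ell\,\mathbf 1\{X_\tau\in\omega\}\big]\le\sigma+\ell\,\mathbf 1\{x\in\omega\}. \tag{4}$$

If $x\notin\omega$, the option is primitive and the left side is at most $1+\rho\ell=\sigma$.

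For $x\in\omega$, we must show $\mathbb E[\tau-\ell\mathbf 1\{X_\tau\notin\omega\}]\le\sigma$. Define

$$U_0=-\ell,\qquad U_{k+1}=1+\rho\max(0,U_k)+qU_k=1+\max(U_k,qU_k).$$

This sequence is increasing. We claim that, for $k\ge1$, $U_k$ bounds the expectation for every start and every behavior with $1\le\tau\le k$.

Consider a behavior with $\tau\le k+1$, where $k\ge0$. After its first step, it either stops or continues for at most $k$ steps. By induction, the remaining expected payoff is at most $\max(0,U_k)$ inside $\omega$ and at most $\max(-\ell,U_k)=U_k$ outside. The first bound is the larger one, and it applies with probability at most $\rho$. This gives $U_{k+1}$ and proves the claim.

The recursion applies $U\mapsto1+qU$ while $U\le0$, and $U\mapsto1+U$ afterwards. Hence, for some $v\in\{0,\dots,d-1\}$,

$$U_d=v+\frac{1-q^{d-v}}{\rho}-q^{d-v}\ell=\frac{1+\rho v-q^{d-v}\sigma}{\rho}\le\sigma, \tag{5}$$

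where the inequality is (1). This proves (4).

Summing (4) along any schedule gives $\mathbb E_xS_K\le\sigma K+\ell\mathbf 1\{x\in\omega\}$. Jensen's inequality gives $\mathbb E\gamma^{S_K}\ge\gamma^{\mathbb ES_K}$, and Lemma 1 completes the proof. □

### A.2 Proof of Corollary 1

In both cases $\rho^2d\to0$, so $q^j=(1+o(1))e^{-\rho j}$ uniformly for $j\le d$. Taking $v=0$, and using $(1+\rho v)q^v\le1$ for general $v$, we get

$$\frac1{\rho+q^d}\le\sigma(\rho,d)\le q^{-d}.$$

In the first case $\rho=o(q^d)$, which proves the claim.

In the second case, choose $d-v=\lceil d/a\rceil$. Then $q^{d-v}\le1/d=o(\rho)$, so the ratio in (1) is $(1-1/a+o(1))d$.

For the upper bound, fix $\eta\in(0,1)$. If $d-v\le(1-\eta)d/a$, the ratio is $O(d^{1-\eta}\ln d)=o(d)$. Otherwise it is at most $1/\rho+v\le(1-(1-\eta)/a+o(1))d$. Now let $\eta\to0$. □

### A.3 Proof of Proposition 1

Start from the uniform distribution. The state sequence is stationary, and its law does not depend on the schedule. Each $X_t$ is uniform and independent of $X_0,\dots,X_{t-b}$.

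Let $M_t$ be the event that $X_0,\dots,X_t\notin\omega$, taken to be certain for $t<0$. We show by induction, as in the proof of the Lovász local lemma, that $\Pr(X_t\in\omega\mid M_{t-1})\le r$. Indeed,

$$\Pr(X_t\in\omega\mid M_{t-1})\le\frac{\Pr(X_t\in\omega\mid M_{t-b})}{\Pr(M_{t-1}\mid M_{t-b})}\le\frac{\rho}{(1-r)^{b-1}}\le\frac\rho{1-br}\le r .$$

The last step is equivalent to $(1+4b\rho)^2\le4$.

For $t\ge d$, let $E_t$ be the event that $X_{t-d},\dots,X_{t-1}\notin\omega$. It has probability at least $(1-r)^d$. On $E_t$, the option in force during the step into $X_t$ began outside $\omega$. It is therefore primitive and ends at time $t$.

The events $E_t$ are stationary and finitely dependent, so they obey the law of large numbers. For each $\eta>0$, it follows that $S_K\le(1+\eta)K(1-r)^{-d}$ with probability tending to one, uniformly over schedules. Apply Lemma 1 and let $\eta\to0$. □

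## Appendix B. Proof of Theorem 2

The proof has four parts. We establish a repair lemma, analyze a sequence of independent marks, repair a random initiation set, and extract a single option.

### B.1 A Repair Lemma

**Lemma 2.** *Let $\eta$ be a finite vector of independent bits. Let $f=\sum_\xi F_\xi$ be a finite sum of nonnegative functions, where $F_\xi$ depends only on a set $I_\xi$ of at most $T$ bits. Suppose that $\mathbb Ef\le\mu$ with $\mu>0$, and let $\Lambda>1$. Then the Hamming distance $\Delta(\eta)$ from $\eta$ to the set $\{f\le\Lambda\mu\}$ satisfies $\mathbb E\Delta\le T/(\Lambda-1)$.*

*Proof.* Write $\mathbb E_J$ for averaging over the bits in $J$ with the others held fixed. For $k\ge1$, define

$$Y(\eta)=\sum_{\xi_1,\dots,\xi_k}\ \prod_{i=1}^k(\mathbb E_{J_{i-1}}F_{\xi_i})(\eta),\qquad J_i=I_{\xi_1}\cup\dots\cup I_{\xi_i},\quad J_0=\emptyset .$$

The $i$-th factor depends only on the bits in $I_{\xi_i}\setminus J_{i-1}$. These sets are disjoint, so the factors are independent and $\mathbb EY=(\mathbb Ef)^k\le\mu^k$.

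If $\Delta(\eta)>(k-1)T$, then $(\mathbb E_Jf)(\eta)>\Lambda\mu$ whenever $|J|\le(k-1)T$. Summing over $\xi_k$, then over $\xi_{k-1}$, and so on, gives $Y(\eta)\ge(\Lambda\mu)^k$. Markov's inequality yields $\Pr(\Delta>(k-1)T)\le\Lambda^{-k}$. Therefore $\mathbb E\Delta\le T\sum_{k\ge1}\Lambda^{-k}$. □

### B.2 Independent Marks

By continuity of (1), choose $p\in(0,\rho)$ and $s'$ with $s<s'<\sigma(p,d)$. In this appendix, $\sigma=\sigma(p,d)$, $\ell=(\sigma-1)/p$, and $v$ attains the maximum defining $\sigma$.

Mark each of the times $0,1,2,\dots$ independently with probability $p$. Starting at time $0$, make decisions by the following *mark rule*. From an unmarked time, advance one step. From a marked time $t$, advance to the first marked time in $\{t+v+1,\dots,t+d\}$, or to $t+d$ if there is none.

For each decision, put

$$Q=\text{duration}+\ell\,\mathbf 1\{\text{end is marked}\}-\ell\,\mathbf 1\{\text{start is marked}\}.$$

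Given the past, $Q$ has one of two bounded distributions, and both have mean $\sigma$. For an unmarked start, the mean is $1+p\ell$. For a marked start, it is the expression in (5) with $p$ in place of $\rho$, which equals $\sigma$ for the maximizing $v$.

Since $s'<\sigma$, differentiating at $\gamma=1$ shows that some $\gamma_0<1$ satisfies $\mathbb E\gamma_0^Q\le\gamma_0^{s'}$ for both distributions. The first $K$ values of $Q$ sum to at most $S_K+\ell$. Hence

$$\mathbb E\gamma_0^{S_K}\le\gamma_0^{s'K-\ell}. \tag{6}$$

Choose $K_0$ so large that, with $D=K_0d$ and $\Lambda=1+(D+1)/(\rho-p)$,

$$2\Lambda\gamma_0^{s'K_0-\ell}\le\gamma_0^{sK_0}. \tag{7}$$

This is possible because $\Lambda$ grows only linearly in $K_0$. Set $\zeta=\gamma_0^{s'K_0}$. None of these constants depends on the MDP.

### B.3 Choosing the Initiation Set

Let $\eta$ be a random set containing each non-terminal state independently with probability $p$. Run $\pi$ and apply the mark rule, calling a time marked if its state belongs to $\eta$. For the analysis, we make two changes at terminal states. A decision that starts in $\eta$ and reaches $Z$ lasts the full $d$ steps, and so does every decision that starts in $Z$.

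Let $f_x(\eta)=\mathbb E_x[\gamma_0^{S_{K_0}}]$ under this rule, with $\eta$ fixed. This is a sum over paths of $D$ steps, and each term depends on at most $D+1$ bits of $\eta$.

Fix a path that repeats no non-terminal state. Its marks before absorption are independent. Extend them by fresh independent marks afterwards. The changes at terminal states can only increase $S_{K_0}$ relative to the mark rule on this extended sequence. By (6) and Assumption 2,

$$\mathbb Ef_x\le\gamma_0^{s'K_0-\ell}+\zeta\le2\gamma_0^{s'K_0-\ell}.$$

By Lemma 2 and (7), for every $x$ there is a set $\eta_x$, depending on $\eta$, with

$$f_x(\eta_x)\le\gamma_0^{sK_0}\qquad\text{and}\qquad\mathbb E|\eta_x\setminus\eta|\le\rho-p . \tag{8}$$

The set $\omega=\bigcup_x\eta_x$ has expected size at most $pn+(\rho-p)n$. Fix an outcome with $|\omega|\le\rho n$.

### B.4 Extracting One Option

Let $d_x=d$ on $\omega\cup Z$, and $d_x=1$ elsewhere. For $h\ge0$, define

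$$(\mathcal Gh)(x)=\min_{1\le\tau\le d_x}\mathbb E_x[\gamma_0^\tau h(X_\tau)],$$

where $\tau$ ranges over stopping times of the chain of $\pi$. The operator $\mathcal G$ is monotone and positively homogeneous. The rule associated with each $\eta_x$ is feasible in this minimum. So with $\theta=\gamma_0^s$, (8) gives $\mathcal G^{K_0}\mathbf 1\le\theta^{K_0}$ at every state.

Put $h=\min_{0\le k<K_0}\theta^{-k}\mathcal G^k\mathbf 1$. Then $\gamma_0^D\le h\le1$, and

$$\mathcal Gh\le\theta\min_{1\le k\le K_0}\theta^{-k}\mathcal G^k\mathbf 1\le\theta h .$$

Using a minimizing stopping time for $\mathcal Gh$ at every decision therefore gives $\mathbb E_x\gamma_0^{S_K}\le\gamma_0^{sK-D}$. Any $\gamma\ge\gamma_0$ equals $\gamma_0^\alpha$ for some $\alpha\in(0,1]$. By concavity of $z\mapsto z^\alpha$, we get $\mathbb E_x\gamma^{S_K}\le\gamma^{sK-D}$.

Let $o$ be the option with initiation set $\omega$ that follows $\pi$ and uses these stopping times. Use the action $\pi(x)$ elsewhere. This schedule differs from the one just analyzed only after absorption, which does not affect the expectation in Lemma 1. That lemma gives (3). □

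## Appendix C. Proofs of Theorems 3 and 4

### C.1 Proof of Theorem 3

We may assume $K\ge1$. Let $w(x)=\max_{o\in\mathcal O_x}\mathbb E_{x,o}\tau\ge1$, and let $\beta(z)$ be the fraction of states with $w(x)>z$. Then $\int_1^\infty\beta(z)\,dz\le B$.

The event $\{\tau\ge t\}$ is determined before the $t$-th transition. So for every option at $x$, Assumption 1 gives

$$\Pr(w(X_\tau)>z)\le\sum_{t\ge1}\Pr(\tau\ge t,\ w(X_t)>z)\le C\beta(z)\,w(x). \tag{9}$$

Put $M=H^{1-\delta}$, $\lambda=\ln M$, and $\alpha=CB/\lambda$. The hypothesis says that $K\alpha\le(1-\delta)\lambda$. Define

$$\phi(z)=\Big(2-\frac{Cz\beta(z)}\alpha\Big)_+,\qquad\Phi(w)=\int_1^w\phi(z)\,\frac{dz}z .$$

We use three properties:

$$0\le\phi\le2,\qquad\phi(z)\,Cz\beta(z)\le\alpha,\qquad\Phi(M)\ge2\lambda-CB/\alpha=\lambda .$$

The middle one follows from $(2-y)y\le1$.

Let $\vartheta=\delta/4$, $w=w(x)$, and $w'=w(X_\tau)$. By the tail integral formula and (9),

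$$
\begin{aligned}
\mathbb E\,e^{\vartheta(\Phi(w')-\Phi(w))_+}
&=1+\int_w^\infty\vartheta\,\frac{\phi(z)}z\,e^{\vartheta(\Phi(z)-\Phi(w))}\Pr(w'>z)\,dz\\
&\le1+\vartheta\alpha\int_w^\infty\Big(\frac zw\Big)^{2\vartheta}\frac w{z^2}\,dz
=1+\frac{\vartheta\alpha}{1-2\vartheta}.
\end{aligned}
$$

Take a uniform start and any schedule. Let $x_0,\dots,x_{K-1}$ be the states where its first $K$ options begin. Since $\Pr(w(x_0)>z)=\beta(z)$ and $C\ge1$, the bound above also applies to $x_0$, viewed as a move from $w=1$.

Let $E$ be the event that $w(x_i)>M$ for some $i<K$. On $E$, the positive parts of the $K$ increments of $\Phi$ sum to at least $\lambda$. Markov's inequality gives

$$\Pr(E)\le\exp\Big(\frac{K\vartheta\alpha}{1-2\vartheta}-\vartheta\lambda\Big)\le\exp\Big(\vartheta\lambda\Big(\frac{1-\delta}{1-\delta/2}-1\Big)\Big)\le e^{-\delta^2\lambda/8}.$$

If $\tau_i$ is the duration of the option begun at $x_i$, then

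$$\mathbb E[S_K\mathbf 1_{E^c}]\le\sum_{i<K}\mathbb E\big[\tau_i\mathbf 1\{w(x_i)\le M\}\big]\le KM .$$

Since $1-\gamma^{S_K}\le S_K/H$, we obtain $\mathbb E\gamma^{S_K}\ge1-e^{-\delta^2\lambda/8}-KM/H$. Finally, $K\le\ln^2H$ because $B,C\ge1$. Lemma 1 completes the proof. □

### C.2 Proof of Theorem 4

Rank the states uniformly at random, and give each non-terminal state its priority option. Such an option lasts more than $t$ steps only if $X_0,\dots,X_t$ are distinct and $X_0$ outranks the rest. Averaged over rankings, this has probability at most $1/(t+1)$. The sweep cost $Y$ of the added options therefore satisfies

$$\mathbb EY\le\sum_{t=0}^{T-1}\frac1{t+1}\le1+\ln T .$$

Use the schedule that takes the priority option at every non-terminal state. For a fixed ranking, let $r_K(x)$ be the probability, from $x$, of the following event: no non-terminal state repeats among $X_0,\dots,X_T$, and $S_K<T$, and $X_{S_K}\notin Z$. This probability is nonincreasing in $K$. By Lemma 1 and Assumption 2,

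$$V^\pi(x)-V_K(x)\le c\,(\gamma^T+\zeta+r_K(x)). \tag{10}$$

On that event, each of the $K$ options ended by meeting a higher rank. So there are at least $K$ times in $\{1,\dots,T-1\}$, all before absorption, at which the current state outranks every earlier one.

Along a fixed sequence of distinct states, these record events are independent, and the one at time $t$ has probability $1/(t+1)$. Their number $N$ satisfies

$$\mathbb Eu^N\le\prod_{i=2}^T\Big(1+\frac{u-1}i\Big)\le T^{u-1}.$$

Consequently,

$$\mathbb E\,r_K(x)\le T^{u-1}u^{-K}\qquad\text{for every }u>1. \tag{11}$$

*Part 1.* For $K=\lceil u\ln T\rceil$, (11) is at most $T^{-\kappa}$. Thus $Y+T^\kappa\sum_x\nu(x)r_K(x)$ has mean at most $2+\ln T$. Choose a ranking for which it is at most that value. Both summands are then at most $2+\ln T$, and (10) gives the claim.

*Part 2.* Take $u=e$ and $K=\lceil e\ln T+\ln(1/\varepsilon)\rceil$. By (11), $\Pr(r_K(x)>\varepsilon)\le1/T$. Give each state with $r_K(x)>\varepsilon$ a second option that follows $\pi$ for $T$ steps. This adds at most $1$ to the expected sweep cost, so some ranking has $B\le|A|+2+\ln T$.

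At a state with a second option, a schedule that begins with it gives error at most $c\gamma^T$. At every other state, (10) applies with $r_K(x)\le\varepsilon$. □

## Appendix D. Proof of Theorem 5

### D.1 A Set That Is Hit from Every Start

For $W\subseteq X$, let $N_W=\min\{i\ge0:X_i\in W\}$ under $\pi$.

**Lemma 3.** *For every integer $t\ge1$, there is a set $\omega$ with $|\omega|\le128\,ng_t/t$ such that $\Pr_x(N_\omega\ge jt)\le2^{-j}$ for all $x$ and all integers $j\ge0$.*

*Proof.* Put $g(y)=\sum_{i<t}P_\pi^i(y,y)\ge1$ and $G(U)=\sum_{y\in U}g(y)$.

Fix a nonempty $U\subseteq X$ and a number $a>0$. Form $W$ by including each $y\in U$ independently with probability $p_y=\min(1,g(y)/a)$. For fixed $W$, let

$$h(x)=\mathbb E_x\min(t,N_W,N_{X\setminus U}).$$

We claim that $\mathbb Eh(x)\le a$. For $y\in U$, let $b_y$ be the probability, over both $W$ and the path from $x$, that the path first visits $y$ before time $t$ without having met $W$ earlier. This event is independent of whether $y\in W$. Hence $\sum_yp_yb_y\le1$, because its terms are probabilities of disjoint events.

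Visits to $y$ contribute to $h(x)$ only if that event occurs and $y\notin W$. By the strong Markov property, they then contribute at most $g(y)$ in expectation. This proves the claim:

$$\mathbb Eh(x)\le\sum_{y\in U}g(y)(1-p_y)b_y\le a\sum_{y\in U}p_yb_y\le a .$$

Let $U'=\{x\in U:h(x)>8a\}$. Then $\mathbb EG(U')\le G(U)/8$ and $\mathbb E|W|\le G(U)/a$. Some outcome has $a|W|+8G(U')\le2G(U)$, and so

$$|W|\le2G(U)/a,\qquad G(U')\le G(U)/4 .$$

Start from $U_0=X$. Apply this step to $U_i$ with $a_i=2^{-i}t/32$, obtaining $W_i$ and $U_{i+1}$. Since $g\ge1$, the sets $U_i$ are eventually empty. The union $\omega=\bigcup_iW_i$ satisfies

$$|\omega|\le\sum_{i\ge0}\frac{2\cdot4^{-i}G(X)}{a_i}=\frac{128\,ng_t}t .$$

Say that a state in $U_i\setminus U_{i+1}$ has level $i$. From such a state, run the chain until it meets $W_i$, leaves $U_i$, or has made $t$ steps. This phase has expected length at most $8a_i$. If the chain leaves $U_i$, begin a new phase, necessarily at a lower level.

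Each level is used at most once, so $\mathbb E_x\min(t,N_\omega)\le\sum_i8a_i\le t/2$. Thus $\Pr_x(N_\omega\ge t)\le1/2$ for all $x$. The Markov property gives the bound for every $j$. □

### D.2 Proof of Part 1

Let $k=\lceil\log_2(8s)\rceil$ and $t=\lfloor d/(2k)\rfloor$. If $t=0$, the permitted fraction exceeds one, and an option that follows $\pi$ for $d$ steps from every state suffices. Otherwise $t\ge d/(4k)$, and Lemma 3 gives a set $\omega$ of the required size, since $g_t\le g_d$.

The option starts in $\omega$ and follows $\pi$. It stops at the first time from $\lceil d/2\rceil$ onward at which it is in $\omega$, or at time $d$. It ends outside $\omega$ with probability at most $2^{-k}$.

Put $h(x)=\mathbb E_x\gamma^{-(s-1)N_\omega}$, $\lambda=\ln(1/\gamma)$, and $a=\gamma^{-st}\le4/3$. By Lemma 3,

$$1\le h\le\sum_{j\ge1}(a/2)^j=\frac a{2-a}\le2,\qquad h-1\le3(a-1)\le4\ln a=4st\lambda .$$

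Outside $\omega$, the action $\pi(x)$ gives $\gamma\,\mathbb E_xh(X_1)=\gamma^sh(x)$. Inside $\omega$, we have $h=1$, and the option gives

$$\mathbb E_x[\gamma^\tau h(X_\tau)]\le\gamma^{d/2}\big(1+2^{-k}\cdot4st\lambda\big)\le\gamma^{d/2-t/2}\le\gamma^{d/4}\le\gamma^s .$$

Iterating yields $\mathbb E_x\gamma^{S_K}\le2\gamma^{sK}$, and Lemma 1 applies. □

### D.3 Proof of Part 2

Let $\omega_0=X$. For $1\le i\le k$, let $\omega_i$ be the set from Lemma 3 with $t=2^i$. Its expected hitting time is at most $2^{i+1}$ from every state.

For $0\le i\le k$, option $o_i$ starts in $\omega_i$, follows $\pi$ for $2^i$ steps, and then continues until it is in $\omega_{\min(i+1,k)}$. Its expected duration is at most $5\cdot2^i$. It therefore adds at most $640\,g_{2^k}$ to the sweep cost.

The schedule $o_0,o_1,\dots,o_k,o_k,\dots$ is feasible from every state and has $S_K\ge(K-k)H$. Since $\gamma^H\le e^{-1}$, Lemma 1 gives the claim. □
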